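# SHARP CONSTANTS IN A THREE-FUNCTION MINIMAX THEOREM WITHOUT CONTRACTIBILITY

Claude

*Autonomous unpublished manuscript*

In the three-function minimax theorem of Ding, Kim and Tan, the contractible sets of an $H$-space are replaced by $(r-2)$-connected sets, where $r\ge2$. When the middle function is non-negative, the factor lost in the conclusion is determined exactly. For $n$ inequalities it is the largest fractional matching number of an $r$-wise intersecting family on $n$ points, which is asymptotic to $n^{1/r}$ for fixed $r$. For $r=2$ and $n=q^2+q+1$ with $q\ge2$, it equals $n/(q+1)$ if and only if a projective plane of order $q$ exists. For arbitrarily many inequalities on subsets of $\mathbb R^d$, the factor is $1$ if $d<r$, is $(d+2)/r$ if $r\le d\le 2r-2$, and is infinite if $d\ge 2r-1$.

## 1. INTRODUCTION

In 1957, Fan [8] characterised the solvable systems of lower semicontinuous convex inequalities on a compact convex set. In 1990, Ding, Kim and Tan [5] carried this result, and its refinement by Granas and Liu [13], over to the $H$-spaces of Horvath [14] and Bardaro-Ceppitelli [4], where contractible sets $F_A$ take the place of convex hulls. Their Theorem 9 concerns three functions $f\le g\le h$. Semicontinuity is required only of $f$, quasi-convexity of all convex combinations only of $g$, and concavity only of $h$.

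For a single function, much less than contractibility is needed, as the theorems of König [17] and Simons [24] based on connectedness show. For several functions, Kindler [15] obtained minimax inequalities from the connectedness of certain level sets. Balaj [3] treated systems of inequalities on $G$-convex spaces, where simplices of all dimensions are given, and Bachir [1] proved non-compact results with convexity assumptions on the smaller function. These results give conditions under which nothing is lost. We know of no earlier result that measures the loss in the theorem of Ding, Kim and Tan when the sets $F_A$ have only a finite degree of connectivity.

In this paper we compute that loss. We first prove a decomposition theorem which describes what survives when each $F_A$ is $(r-2)$-connected, and we show by an example that it cannot be strengthened. Next we find the best constant for $n$ inequalities with $g\ge0$. It follows that the exact conclusion holds in general only when $r\ge n$, while for any fixed factor greater than $1$ the least sufficient $r$ has order $\log n$. Finally we find the best constants for arbitrarily many inequalities on subsets of $\mathbb R^d$. We do the same on closed surfaces, for path-connected sets $F_A$ containing $A$; there the constant is half the map colour number.

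Several tools are borrowed. Filling in a simplex face by face is Horvath's method [14]. Matoušek [18] and Goaoc-Paták-Patáková-Tancer-Wagner [12] combined such fillings with non-embeddability theorems to bound Helly numbers. Skeleta of simplices serve as examples in [12], and the bounds $d+1$ and $d+2$ appear there too. Here they bound the number of points in a convex combination, and not the number of inequalities. Lemma 1 uses the lifting to a paraboloid familiar from Delaunay triangulations [6]. The combinatorial quantity that emerges has been studied for its own sake, for example in [9, 10, 11, 21].

## 2. A DECOMPOSITION THEOREM

Throughout, $r\ge2$ and $d\ge1$ are integers, $[n]=\{1,\dots,n\}$, and $\mathcal F(J)$ is the family of non-empty finite subsets of $J$. For a finite set $J$, let $\Delta(J)$ be the simplex of probability vectors indexed by $J$. Let $\Delta_r(J)$ be the union of its faces $\Delta(B)$ with $|B|\le r$, that is, its $(r-1)$-skeleton. We order $\mathbb R^n$ coordinatewise, put $e=(1,\dots,1)$, and write $\bigwedge B$ for the coordinatewise minimum of $B\in\mathcal F(\mathbb R^n)$.

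A non-empty space is *$k$-connected* if every continuous map of a sphere of dimension at most $k$ into it extends continuously over the ball. An *$H_r$-space* $(Y,\{F_A\})$ is a non-empty topological space $Y$ with $(r-2)$-connected subsets $F_A$, $A\in\mathcal F(Y)$, such that $A\subset A'$ implies $F_A\subset F_{A'}$. No separation axiom is assumed. Thus $r=2$ means that each $F_A$ is path-connected. If each $F_A$ is contractible we have an *$H$-space*, which is an $H_r$-space for every $r$. A set $R\subset Y$ is *$H$-convex* if $F_A\subset R$ for all $A\in\mathcal F(R)$.

The result under study is [5, Theorem 9].

**THEOREM A.** *Let $X$ be a non-empty set, let $(Y,\{F_A\})$ be a normal $H$-space, and let $f,g,h:X\times Y\to\mathbb R$ satisfy the following conditions:*

- (a) $f\le g\le h$;
- (b) *$f(x,\cdot)$ is lower semicontinuous for each $x\in X$;*
- (c) *if $\gamma$ is a convex combination of finitely many of the functions $g(x,\cdot)$, then $\gamma(y)\le\max_{z\in A}\gamma(z)$ for all $A\in\mathcal F(Y)$ and $y\in F_A$;*
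- (d) *for some non-empty closed compact $K\subset Y$ and some $z_0\in Y$, we have $g(x,y)>g(x,z_0)$ for all $x\in X$ and $y\in Y\setminus K$;*
- (e) *$h$ is concave on $X$ in the sense of Fan [7]: for $x_1,x_2\in X$ and $0\le t\le1$ there is $x\in X$ with $h(x,\cdot)\ge t\,h(x_1,\cdot)+(1-t)h(x_2,\cdot)$.*

*Then some $\hat y\in Y$ satisfies $\sup_{x}f(x,\hat y)\le\sup_{x}\inf_{y}h(x,y)$.*

In [5], conditions (c) and (d) are written with arbitrary weight functions $\beta_i(y)$. Each inequality there involves the weights at one point only, so the two formulations are equivalent.

We begin with finitely many functions, as in the finite case of [5, Theorem 8]. Maps $f,g:Y\to\mathbb R^n$ on an $H_r$-space form an *admissible pair* if $f\le g$, each component $f_i$ is lower semicontinuous, and
$$\langle\alpha,g(y)\rangle\le\max_{z\in A}\langle\alpha,g(z)\rangle\qquad(\alpha\in\mathbb R^n_+,\ A\in\mathcal F(Y),\ y\in F_A).\tag{2.1}$$
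Let $E(f)$ be the closure of $f(Y)+\mathbb R^n_+$, and define $E(g)$ likewise. Thus $u\in E(f)$ if and only if for every $\varepsilon>0$ there is $y$ with $f(y)\le u+\varepsilon e$.

**LEMMA 1.** *Let $Q\subset\mathbb R^n$ be closed and $w\in\operatorname{co}(Q)$. Then there is $P\in\mathcal F(Q)$ such that $w\in\operatorname{co}(P)$ and $Q\cap\operatorname{co}(B)=B$ for each $B\in\mathcal F(P)$.*

PROOF: Choose $P_0\in\mathcal F(Q)$ with $w\in\operatorname{co}(P_0)$, and let $Q_0=Q\cap\operatorname{co}(P_0)$. Write $\tilde u=(u,\langle u,u\rangle)\in\mathbb R^{n+1}$. The set $Z=\operatorname{co}\{\tilde u:u\in Q_0\}$ is compact, so there is a least $s$ with $(w,s)\in Z$. Write $(w,s)=\sum_{u\in P}\lambda_u\tilde u$ as a convex combination with $P\in\mathcal F(Q_0)$ and all $\lambda_u>0$.

Suppose that $B\in\mathcal F(P)$ and that a convex combination $c=\sum_{u\in B}\mu_uu$ lies in $Q\setminus B$. Then $c\in Q_0$, and $\langle c,c\rangle<\sum_{u\in B}\mu_u\langle u,u\rangle$ by strict convexity. Put $\mu_u=0$ for $u\in P\setminus B$. For small $t>0$, the point
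$$t\tilde c+\sum_{u\in P}(\lambda_u-t\mu_u)\tilde u$$
belongs to $Z$ and equals $(w,s')$ with $s'<s$. This is a contradiction. □

For a family of points $(a_j)_{j\in J}$ and $B\subset J$, write $a(B)=\{a_j:j\in B\}$.

**LEMMA 2.** *Let $(a_j)_{j\in J}$ be a finite family in an $H_r$-space $(Y,\{F_A\})$. Then there is a continuous $\sigma:\Delta_r(J)\to Y$ with $\sigma(\Delta(B))\subset F_{a(B)}$ whenever $B\in\mathcal F(J)$ and $|B|\le r$.*

PROOF: Send the vertex $j$ to a point of $F_{\{a_j\}}$, and proceed by induction on $|B|$. If $2\le|B|\le r$, the boundary of $\Delta(B)$ is a sphere of dimension at most $r-2$ which has already been mapped into $F_{a(B)}$. The map therefore extends over $\Delta(B)$ with values in $F_{a(B)}$. □

**THEOREM 1.** *Let $(f,g)$ be an admissible pair on an $H_r$-space $(Y,\{F_A\})$, and let $w\in\operatorname{co}(E(g))$. Then there is $P\in\mathcal F(E(g))$ with $w\in\operatorname{co}(P)$ such that*

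1. *$E(g)\cap\operatorname{co}(B)=B$ for each $B\in\mathcal F(P)$;*
2. *there are pairwise disjoint $H$-convex sets $R_u$ and points $a_u\in R_u$, for $u\in P$, with $F_{a(B)}\subset\bigcup_{u\in B}R_u$ for each $B\in\mathcal F(P)$;*
3. *$\bigwedge B\in E(f)$ for each $B\in\mathcal F(P)$ with $|B|\le r$.*

PROOF: Lemma 1 with $Q=E(g)$ gives a set $P$ satisfying (1). The midpoint of two distinct points $u,u'\in P$ lies outside the closed set $Q$. Hence for all sufficiently small $\delta>0$,
$$\tfrac12(u+u')+2\delta e\notin Q\qquad(u,u'\in P,\ u\ne u').\tag{2.2}$$
Fix such a $\delta$ and put
$$R_u=\{y\in Y:g(y)\le u+2\delta e\}.$$
These sets are $H$-convex by (2.1). They are pairwise disjoint, because a point $y\in R_u\cap R_{u'}$ would satisfy $g(y)\le\frac12(u+u')+2\delta e$, contrary to (2.2).

By (1), the compact (possibly empty) set
$$D=\bigcup_{B\in\mathcal F(P)}\{c\in\operatorname{co}(B):\|c-u\|_\infty\ge\delta\text{ for all }u\in B\}$$
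is disjoint from $Q$. Choose $\varepsilon\in(0,\delta]$ with $(D+\varepsilon e)\cap Q=\emptyset$. For each $u\in P$ choose $a_u\in Y$ with $g(a_u)\le u+\varepsilon e$. Then $a_u\in R_u$.

Let $B\in\mathcal F(P)$ and $y\in F_{a(B)}$. We claim that $g(y)-\varepsilon e$ lies in the closed convex set $\operatorname{co}(B)-\mathbb R^n_+$. If not, strict separation gives $\alpha\in\mathbb R^n_+$ with
$$\langle\alpha,g(y)\rangle>\max_{u\in B}\langle\alpha,u+\varepsilon e\rangle\ge\max_{u\in B}\langle\alpha,g(a_u)\rangle,$$
contrary to (2.1). Thus $g(y)\le c+\varepsilon e$ for some $c\in\operatorname{co}(B)$. It follows that $c+\varepsilon e\in Q$, so $c\notin D$. Hence $\|c-u\|_\infty<\delta$ for some $u\in B$, and $y\in R_u$. This proves (2).

Now take $\sigma:\Delta_r(P)\to Y$ from Lemma 2, and let $B\in\mathcal F(P)$ with $|B|\le r$. The sets
$$C_u=\{t\in\Delta(B):f(\sigma(t))\le u+2\delta e\}\qquad(u\in B)$$
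are closed. By (2) and $f\le g$, we have $\Delta(B')\subset\bigcup_{u\in B'}C_u$ for each $B'\in\mathcal F(B)$. The Knaster-Kuratowski-Mazurkiewicz theorem [16] therefore gives a point $t\in\bigcap_{u\in B}C_u$, so that $f(\sigma(t))\le\bigwedge B+2\delta e$. Since $P$ does not depend on $\delta$, and $\delta$ may be arbitrarily small, (3) follows. □

The next example shows that, for any prescribed vectors, $E(f)$ need contain nothing beyond what (3) forces.

**EXAMPLE 1.** Let $u^1,\dots,u^N\in\mathbb R^n$ be arbitrary, and let $Y=\Delta_r([N])$. For $y\in Y$, let $\ell(y)$ be the least index $j$ with $y_j=\|y\|_\infty$. Put
$$F_A=\ell^{-1}(\ell(A)).$$
These sets increase with $A$, and $A\subset F_A$. Given $I\in\mathcal F([N])$ and $y\in\ell^{-1}(I)$, multiply the coordinates of $y$ outside $I$ by $1-t$ and renormalise, for $0\le t\le1$. This leaves $\ell(y)$ unchanged and defines a deformation retraction of $\ell^{-1}(I)$ onto $\Delta_r(I)$. The $(r-1)$-skeleton of a simplex is $(r-2)$-connected, so $(Y,\{F_A\})$ is a compact $H_r$-space.

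Let $b=\max_{j,k}\|u^j-u^k\|_\infty$ and define
$$g(y)=u^{\ell(y)},\qquad f_i(y)=\min_{j\in[N]}\Big\{u^j_i+b\Big(1-\frac{y_j}{\|y\|_\infty}\Big)\Big\}.$$
Then $f$ is continuous, and the choice $j=\ell(y)$ shows that $f\le g$. Since $g(F_A)=g(A)$, condition (2.1) holds, and the pair is admissible. A term of the minimum with $y_j=0$ is at least $\max_k u^k_i$. Therefore
$$f(y)\ge\bigwedge\{u^j:y_j>0\},\tag{2.3}$$
with equality at the barycentre of each face of $Y$. Writing $P=\{u^1,\dots,u^N\}$, we obtain
$$E(g)=P+\mathbb R^n_+,\qquad E(f)=\Big\{\bigwedge B:B\in\mathcal F(P),\ |B|\le r\Big\}+\mathbb R^n_+.$$

To bound the size of $P$ in Theorem 1 we use two classical results (see [19, Section 5.1]). Call a continuous map on a simplicial complex an *almost embedding* if disjoint faces have disjoint images. The topological Radon theorem [2] says that $\Delta_{d+1}([d+2])$ has no almost embedding in $\mathbb R^d$. The van Kampen-Flores theorem says that $\Delta_{k+1}([2k+3])$ has no almost embedding in $\mathbb R^{2k}$.

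For a closed connected surface $M$, let $\kappa(M)$ be the largest order of a complete graph that embeds in $M$. By the map colour theorem [22],
$$\kappa(M)=\Big\lfloor\tfrac12\big(7+\sqrt{49-24\chi(M)}\big)\Big\rfloor,$$
except that $\kappa(M)=6$ for the Klein bottle.

**LEMMA 3.** *The set $P$ in Theorem 1 satisfies the following bounds.*

1. *If $Y\subset\mathbb R^d$ and $d<r$, then $|P|\le d+1$.*
2. *If $Y\subset\mathbb R^d$ and $d\le2r-2$, then $|P|\le d+2$.*
3. *If $Y$ lies in a closed connected surface $M$ and $A\subset F_A$ for all $A$, then $|P|\le\kappa(M)$.*

PROOF: By Theorem 1(2), the map $\sigma:\Delta_r(P)\to Y$ of Lemma 2 is an almost embedding. The topological Radon theorem gives (1).

For (2), suppose that $|P|\ge d+3$, and let $k=\lceil d/2\rceil\le r-1$. Restricting $\sigma$ gives an almost embedding of $\Delta_{k+1}([d+3])$ in $\mathbb R^d$. If $d=2k$, this contradicts the van Kampen-Flores theorem. If $d=2k-1$, send one new vertex to a point of $\mathbb R^{2k}$ outside the hyperplane $\mathbb R^d$, and extend the map by coning. Of two disjoint faces at most one contains the new vertex, and each cone meets the hyperplane only in its base. We obtain an almost embedding of $\Delta_{k+1}([2k+3])$ in $\mathbb R^{2k}$, which is again impossible.

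For (3), assume $|P|\ge2$, and let $j,k,l$ denote distinct elements of $P$. Since $A\subset F_A$, each $H$-convex set $R_j$ is arcwise connected, and there is an arc $\gamma_{jk}=\gamma_{kj}$ from $a_j$ to $a_k$ in $F_{\{a_j,a_k\}}\subset R_j\cup R_k$. The set
$$T_j=\{a_j\}\cup\bigcup_{k,l}(\gamma_{jk}\cap\gamma_{jl})$$
is a compact subset of $R_j$. Shorten each $\gamma_{jk}$ to an arc from $T_j$ to $T_k$ whose interior misses both. The interior of each shortened arc then meets none of the other arcs.

Join the finitely many endpoints lying in $R_j$ by a finite topological tree $T_j'\subset R_j$. Such a tree is obtained by adding one arc at a time, each stopped at its first point on the part already built. Shorten each $\gamma_{jk}$ once more, to an arc from $T'_j$ to $T'_k$ whose interior misses both. It also misses every other tree $T'_l$, since $T'_l\subset R_l$. The trees and arcs now form a finite graph in $M$, and contracting the trees gives the complete graph on $P$. Embeddability of graphs in a surface is preserved by contraction [20], so $|P|\le\kappa(M)$. □

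## 3. SYSTEMS OF INEQUALITIES

For an admissible pair with $n$ components, define the upper and lower values
$$U(f)=\inf_{y\in Y}\max_{i\in[n]}f_i(y),\qquad L(g)=\sup_{\alpha\in\Delta([n])}\inf_{y\in Y}\langle\alpha,g(y)\rangle.$$
On a compact normal $H$-space, Theorem A with $X=\Delta([n])$ gives $U(f)\le L(g)$. We shall use two facts:
$$\max_iu_i\ge U(f)\quad\text{for all }u\in E(f),\qquad te\in\operatorname{co}(E(g))\quad\text{for all }t>L(g).\tag{3.1}$$
The first is immediate. For the second, if $te$ were outside the convex set $\operatorname{co}(g(Y))+\mathbb R^n_+$, separation would give $\alpha\in\Delta([n])$ with $\langle\alpha,g(y)\rangle\ge t$ for all $y$, so that $L(g)\ge t$.

We first record the cases in which Theorem 1 shows directly that nothing is lost.

**COROLLARY 1.** *Let $(f,g)$ be an admissible pair with $n$ components on an $H_r$-space. Then $U(f)\le L(g)$ in each of the following cases:* (1) $n\le r$; (2) $f=g$; (3) *$Y\subset\mathbb R^d$ with $d<r$.*

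PROOF: Let $t>L(g)$ and apply Theorem 1 to $w=te$. Since $\bigwedge P\le te$, it suffices by (3.1) to show that $\bigwedge P\in E(f)$.

In case (1), $\bigwedge P=\bigwedge B$ for some $B\subset P$ with $|B|\le n\le r$. In case (2), suppose that $u,u'\in P$ are distinct. Then $\bigwedge\{u,u'\}\in E(g)$, and hence $\frac12(u+u')\in E(g)$, contrary to Theorem 1(1). So $|P|=1$. In case (3), $|P|\le r$ by Lemma 3. In every case Theorem 1(3) gives the assertion. □

Case (1) is essentially the result of [5], and case (2) belongs with the connectedness theorems cited in the introduction. We claim no novelty for these two cases.

Subsets $S_1,\dots,S_N$ of $[n]$ are *$r$-wise intersecting* if any $r$ of them, with repetition allowed, have a common element. Their *load* under weights $\lambda\in\Delta([N])$ is
$$\max_{i\in[n]}\ \sum_{j:\,i\in S_j}\lambda_j.$$
Let $1/\tau_r(n,N)$ be the least load over all such sets and weights. The number $\tau_r(n,N)$ is non-decreasing in $n$ and $N$, and is constant for $N\ge2^n$. Put
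$$\tau_r(n)=\max_N\tau_r(n,N).$$
Rescaling the weights shows that $\tau_r(n)$ is the largest fractional matching number of an $r$-wise intersecting family on $n$ points.

**THEOREM 2.** *Let $(f,g)$ be an admissible pair with $n$ components on an $H_r$-space $(Y,\{F_A\})$, and let $g\ge0$.*

1. *We always have $U(f)\le\tau_r(n)\,L(g)$.*
2. *If $Y\subset\mathbb R^d$ and $r\le d\le2r-2$, then $U(f)\le\tau_r(n,d+2)\,L(g)$.*
3. *If $r=2$, $Y$ lies in a closed connected surface $M$, and $A\subset F_A$ for all $A$, then $U(f)\le\tau_2(n,\kappa(M))\,L(g)$.*

*For all values of the parameters, each bound is attained by an example in which $U(f)=1$, $Y$ is homeomorphic to a compact polyhedron, $A\subset F_A$, $f$ is continuous, and $0\le f\le g\le e$. In (1) the example can be taken in $\mathbb R^{2r-1}$.*

PROOF: Since $L(g)\ge0$, we may assume that $U(f)>0$. Let $t>L(g)$. Apply Theorem 1 to $w=te$, and write $te=\sum_{u\in P}\lambda_uu$ with $\lambda\in\Delta(P)$. Put
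$$S_u=\{i\in[n]:u_i\ge U(f)\}.$$
By Theorem 1(3) and (3.1), these sets are $r$-wise intersecting. Every $u\in P$ is non-negative, because $g\ge0$. Hence for each $i$,
$$t=\sum_{u\in P}\lambda_uu_i\ge U(f)\sum_{u:\,i\in S_u}\lambda_u.$$
Thus $U(f)\le\tau_r(n,|P|)\,t$. The three bounds follow on using Lemma 3 and letting $t$ decrease to $L(g)$.

Conversely, fix $N$ and choose $r$-wise intersecting sets $S_1,\dots,S_N\subset[n]$ which admit the load $1/\tau_r(n,N)$. In Example 1 take $u^j$ to be the characteristic vector of $S_j$. By (2.3), we have $0\le f\le g\le e$, and at every point some component of $f$ equals $1$. So $U(f)=1$. By von Neumann's minimax theorem for matrices,
$$L(g)=\max_{\alpha\in\Delta([n])}\min_j\langle\alpha,u^j\rangle=\min_{\lambda\in\Delta([N])}\max_i\sum_j\lambda_ju_i^j=\frac1{\tau_r(n,N)}.$$

It remains to embed $Y=\Delta_r([N])$. For (1), take $N=2^n$; every finite complex of dimension at most $r-1$ embeds in $\mathbb R^{2r-1}$. For (2), take $N=d+2$. As $r\le d$, the set $Y$ is a proper subset of the boundary of $\Delta([d+2])$, which is a $d$-sphere. Hence $Y$ embeds in $\mathbb R^d$. For (3), take $N=\kappa(M)$, so that $Y$ is a complete graph which embeds in $M$. □

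The following lemma evaluates the constants. Its arguments are standard in the theory of coverings and intersecting families. The recursion is that of Schönheim [23], and for the role of projective spaces see [9, 10, 11, 21]. We include a proof for completeness. For an integer $q\ge1$, write $\theta_k=1+q+\dots+q^k$.

**LEMMA 4.**

1. *If $N\ge r$, then $\tau_r(n,N)\le N/r$, with equality when $n\ge\binom Nr$.*
2. *If $q\ge2$, then $\tau_r(\theta_r)\le\theta_r/\theta_{r-1}$, with equality when $q$ is a prime power. For $r=2$, equality holds if and only if a projective plane of order $q$ exists.*
3. *We have $\tau_r(n)\le n^{1/r}$, and $\tau_r(n)/n^{1/r}\to1$ as $n\to\infty$ with $r$ fixed.*
4. *If $n\le r$, then $\tau_r(n)=1$. If $n>r$, then*
$$(2n/r)^{1/(9r)}\le\tau_r(n)\le(2n/r)^{2/r}.$$

PROOF: The $r$ sets of greatest weight have a common element, so the load is at least $r/N$. For equality in (1), take the $r$-subsets of $[N]$ as elements, let $S_j$ consist of those containing $j$, and use equal weights.

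*Upper bounds in (2)–(4).* Take an $r$-wise intersecting family with positive weights and load $1/\tau$, where $\tau=\tau_r(n)\ge1$. Let $m_k$ be the least size of an intersection of $k$ of the sets, with $m_0=n$. For every $T\subset[n]$ we have $\sum_j\lambda_j|T\cap S_j|\le|T|/\tau$. Therefore
$$m_k\ge\tau m_{k+1}\quad(0\le k<r),\qquad m_r\ge1.$$
In particular $n\ge\tau^r$. If $\tau>q$ for an integer $q\ge1$, then $m_k\ge qm_{k+1}+1$, and so $m_k\ge\theta_{r-k}$. Then $n\ge\tau m_1\ge\tau\theta_{r-1}$. As $\theta_r/\theta_{r-1}>q$, the upper bound in (2) follows.

Taking $q=1$ shows that $\tau>1$ implies $m_k\ge r-k+1$. With $k=0$ this gives $n>r$. With $k=\lceil r/2\rceil$ it gives $n\ge\tau^km_k\ge\tau^{r/2}r/2$. These are the upper bounds in (4).

*Projective spaces.* In a projective space of dimension $r$ and order $q$, any $r$ hyperplanes meet, and each of the $\theta_r$ points lies on $\theta_{r-1}$ of the $\theta_r$ hyperplanes. Equal weights give equality in (2). Since $\tau_r(n)$ is non-decreasing and the ratio of consecutive primes tends to $1$, the limit in (3) follows.

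Suppose that $r=2$, $n=q^2+q+1$ and $\tau=n/(q+1)$. Then $m_1\ge q+1$, while $\sum_j\lambda_j|S_j|\le n/\tau=q+1$. Hence every $S_j$ has $q+1$ elements, and every element carries total weight exactly $(q+1)/n$. The characteristic vectors lie in an affine hyperplane of $\mathbb R^n$. By Carathéodory's theorem we may therefore assume that $N\le n$, without changing these total weights. For each $k$,
$$1+\frac qn=\frac{(q+1)^2}{n}=\sum_j\lambda_j|S_j\cap S_k|\ge1+q\lambda_k.$$
Thus $\lambda_k\le1/n$ for all $k$. It follows that $N=n$, that every $\lambda_k$ equals $1/n$, and that any two of the sets meet in exactly one element. Since $n\binom{q+1}2=\binom n2$, every pair of elements lies in exactly one set. The sets are the lines of a projective plane of order $q$.

*Lower bound in (4).* If $n\ge2^{r+1}$, let $q\ge2$ be the largest power of $2$ with $2q^r\le n$. Then $\theta_r\le n$, so $\tau_r(n)>q$. Also $2n/r\le n<2^{r+1}q^r\le q^{3r}$, which gives the bound.

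If $r<n<2^{r+1}$, put
$$s=\max\{1,\lfloor\log_2(n/r)\rfloor\},\qquad m=\lfloor r/s\rfloor+1.$$
Then $s\le r$ and $r<ms\le2r$. Moreover $m(2^s-1)\le n$. Indeed, if $s=1$ then $m=r+1\le n$, and if $s\ge2$ then $m\le r$ and $2^s\le n/r$.

Take as elements the pairs $(k,\xi)$ with $k\in[m]$ and $0\ne\xi\in\mathbb F_2^s$. For $k\in[m]$ and a non-zero linear functional $\varphi$ on $\mathbb F_2^s$, let $S_{k,\varphi}$ consist of all elements except those $(k,\xi)$ with $\varphi(\xi)=1$. Among any $r$ of these sets, some index $k$ occurs fewer than $s$ times. The corresponding functionals vanish at some $\xi\ne0$, and $(k,\xi)$ lies in all $r$ sets. With equal weights, the load is
$$1-\frac{2^{s-1}}{m(2^s-1)}\le1-\frac1{2m}.$$
Hence $\log\tau_r(n)\ge1/(2m)\ge s/(4r)$. Finally $\log(2n/r)\le(s+2)\log2\le9s/4$, and the bound follows. □

Theorem 2 and Lemma 4 give the following consequences at once.

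**COROLLARY 2.** *Consider the assertion that $U(f)\le C\,L(g)$ for every admissible pair with $n$ components and $g\ge0$ on every $H_r$-space.*

1. *For $C=1$, it holds if and only if $r\ge n$.*
2. *For fixed $C>1$, the least $r$ for which it holds has order $\log n$ as $n\to\infty$.*
3. *For $r=2$ and $n=q^2+q+1$ with $q\ge2$, it holds with $C=n/(q+1)$. This constant can be lowered if and only if there is no projective plane of order $q$.*

**EXAMPLE 2.** Take $r=2$, and let $u^1,\dots,u^7$ in Example 1 be the characteristic vectors of the lines of the Fano plane. Then $Y$ is the complete graph on seven vertices, $U(f)=1$ and $L(g)=3/7$. By Corollary 2, no admissible pair with seven components, $g\ge0$ and path-connected sets $F_A$ has a larger ratio.

## 4. MINIMAX INEQUALITIES

We return to an arbitrary non-empty set $X$, and write
$$\rho=\sup_{x\in X}\inf_{y\in Y}h(x,y).$$
The coercivity condition (d) concerns $g$, while semicontinuity concerns $f$. To pass from finite to infinite systems we therefore insert a function between them.

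**LEMMA 5.** *Let $(Y,\{F_A\})$ be an $H_r$-space, let $f,g,h:X\times Y\to\mathbb R$ satisfy (a)–(e), and let $C\ge1$. Suppose that $U(f')\le C\,L(g')$ for every admissible pair $(f',g')$ in which $g'=(g(x_1,\cdot),\dots,g(x_n,\cdot))$ for some $x_1,\dots,x_n\in X$. Then some $\hat y\in Y$ satisfies $\sup_xf(x,\hat y)\le C\rho$.*

PROOF: We may assume that $\rho<\infty$. Let
$$\bar g(x,y)=\sup_V\inf_{z\in V}g(x,z),$$
where $V$ runs over the open neighbourhoods of $y$. Then $\bar g(x,\cdot)$ is lower semicontinuous and $f\le\bar g\le g$. Since $Y\setminus K$ is open, (d) gives
$$\bar g(x,y)\ge g(x,z_0)\ge\bar g(x,z_0)\qquad(x\in X,\ y\in Y\setminus K).\tag{4.1}$$

Given $x_1,\dots,x_n\in X$, the maps $f'=(\bar g(x_i,\cdot))_i$ and $g'=(g(x_i,\cdot))_i$ form an admissible pair. By (a), (e) and induction, each convex combination of the components of $g'$ lies below some $h(x,\cdot)$. Hence $L(g')\le\rho$, and so $U(f')\le C\rho$. By (4.1), the infimum defining $U(f')$ may be taken over the compact set $K'=K\cup\{z_0\}$.

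It follows that the relatively closed sets $\{y\in K':\bar g(x,y)\le t\}$, for $x\in X$ and $t>C\rho$, have the finite intersection property. Any point $\hat y$ common to all of them has the required property. □

**THEOREM 3.** *Let $(Y,\{F_A\})$ be an $H_r$-space with $Y\subset\mathbb R^d$, and let $f,g,h:X\times Y\to\mathbb R$ satisfy (a)–(e).*

1. *If $d<r$, then some $\hat y\in Y$ satisfies $\sup_xf(x,\hat y)\le\rho$.*
2. *If $r\le d\le2r-2$ and $g\ge0$, then some $\hat y\in Y$ satisfies*
$$\sup_{x\in X}f(x,\hat y)\le\frac{d+2}{r}\,\sup_{x\in X}\inf_{y\in Y}h(x,y).$$
*For each such $d$ and $r$, the factor $(d+2)/r$ is best possible.*
3. *If $d\ge2r-1$, no finite factor is valid in general. For each $\varepsilon>0$ there is an example with $Y$ compact, $0\le f\le g=h\le1$, $\sup_xf(x,y)=1$ for all $y$, and $\rho<\varepsilon$.*

PROOF: Part (1) follows from Corollary 1(3) and Lemma 5. The inequality in (2) follows from Theorem 2(2), Lemma 4(1) and Lemma 5.

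For the examples, let $N\ge r$ and $n=\binom Nr$. The proof of Theorem 2 and Lemma 4(1) give an admissible pair $(f',g')$ on $Y=\Delta_r([N])$ with $0\le f'\le g'\le e$, $U(f')=1$ and $L(g')=r/N$. Put $X=\Delta([n])$ and
$$f(x,y)=\langle x,f'(y)\rangle,\qquad g(x,y)=h(x,y)=\langle x,g'(y)\rangle.$$
Conditions (a)–(e) hold with $K=Y$. Moreover $\sup_xf(x,y)=1$ for all $y$, and $\rho=r/N$. For (2) take $N=d+2$, and for (3) take $N>r/\varepsilon$. The required embeddings were given in the proof of Theorem 2. □

**THEOREM 4.** *Let $(Y,\{F_A\})$ be an $H_2$-space contained in a closed connected surface $M$, with $A\subset F_A$ for all $A$. Let $f,g,h:X\times Y\to\mathbb R$ satisfy (a)–(e), with $g\ge0$. Then some $\hat y\in Y$ satisfies*
$$\sup_{x\in X}f(x,\hat y)\le\frac{\kappa(M)}2\,\sup_{x\in X}\inf_{y\in Y}h(x,y).$$
*For each $M$, the factor $\kappa(M)/2$ is best possible.*

PROOF: Combine Theorem 2(3), Lemma 4(1) and Lemma 5. For sharpness, use the example in the preceding proof with $r=2$ and $N=\kappa(M)$. □

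Thus, for $g\ge0$ and path-connected sets $F_A\supset A$, the best factor is $1$ for subsets of the line, $2$ for subsets of the plane and $7/2$ for subsets of the torus. For subsets of $\mathbb R^3$ it is infinite.

**REMARK 1.** The constants in Theorem 2(1), Theorem 2(2) and Theorem 3 do not improve if the underlying space is required to be a cube. Place the compact set $Y$ of an extremal pair in a cube $Y'$ of the same Euclidean space. Put $f=g=e$ on $Y'\setminus Y$, and put $F_A=Y'$ whenever $A\not\subset Y$. The resulting pair on the $H_r$-space $Y'$ is admissible and has the same upper and lower values.

**REMARK 2.** By Corollary 1(2) and Lemma 5, the one-function Theorems 10 and 11 of [5] hold on every $H_2$-space. The losses computed above therefore arise entirely because Theorem A places semicontinuity and quasi-convexity on different functions.

## REFERENCES

[1] M. Bachir, 'Some new minimax theorems for generalized convexity', arXiv:2406.16290 (2024).

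[2] E.G. Bajmóczy and I. Bárány, 'On a common generalization of Borsuk's and Radon's theorem', *Acta Math. Acad. Sci. Hungar.* **34** (1979), 347–350.

[3] M. Balaj, 'Minimax inequalities in G-convex spaces', *Bull. Austral. Math. Soc.* **71** (2005), 367–376.

[4] C. Bardaro and R. Ceppitelli, 'Some further generalizations of Knaster-Kuratowski-Mazurkiewicz theorem and minimax inequalities', *J. Math. Anal. Appl.* **132** (1988), 484–490.

[5] X.P. Ding, W.K. Kim and K.-K. Tan, 'A new minimax inequality on H-spaces with applications', *Bull. Austral. Math. Soc.* **41** (1990), 457–473.

[6] H. Edelsbrunner and R. Seidel, 'Voronoi diagrams and arrangements', *Discrete Comput. Geom.* **1** (1986), 25–44.

[7] K. Fan, 'Minimax theorems', *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[8] K. Fan, 'Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations', *Math. Z.* **68** (1957), 205–216.

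[9] P. Frankl and Z. Füredi, 'Finite projective spaces and intersecting hypergraphs', *Combinatorica* **6** (1986), 335–354.

[10] Z. Füredi, 'Matchings and covers in hypergraphs', *Graphs Combin.* **4** (1988), 115–206.

[11] Z. Füredi, 'Covering pairs by $q^2+q+1$ sets', *J. Combin. Theory Ser. A* **54** (1990), 248–271.

[12] X. Goaoc, P. Paták, Z. Patáková, M. Tancer and U. Wagner, 'Bounding Helly numbers via Betti numbers', in *A Journey Through Discrete Mathematics* (Springer, Cham, 2017); arXiv:1310.4613.

[13] A. Granas and F.C. Liu, 'Remark on a theorem of Ky Fan concerning systems of inequalities', *Bull. Inst. Math. Acad. Sinica* **11** (1983), 639–643.

[14] C. Horvath, 'Some results on multivalued mappings and inequalities without convexity', in *Nonlinear and Convex Analysis*, Lecture Notes in Pure and Appl. Math. **107**, pp. 99–106 (Dekker, New York, 1987).

[15] J. Kindler, 'Two-function topological minimax theorems', *J. Math. Anal. Appl.* **225** (1998), 312–325.

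[16] B. Knaster, C. Kuratowski and S. Mazurkiewicz, 'Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe', *Fund. Math.* **14** (1929), 132–137.

[17] H. König, 'A general minimax theorem based on connectedness', *Arch. Math.* **59** (1992), 55–64.

[18] J. Matoušek, 'A Helly-type theorem for unions of convex sets', *Discrete Comput. Geom.* **18** (1997), 1–12.

[19] J. Matoušek, *Using the Borsuk-Ulam Theorem* (Springer, Berlin, 2003).

[20] B. Mohar and C. Thomassen, *Graphs on Surfaces* (Johns Hopkins University Press, Baltimore, 2001).

[21] M. Naor and A. Wool, 'The load, capacity, and availability of quorum systems', *SIAM J. Comput.* **27** (1998), 423–447.

[22] G. Ringel, *Map Color Theorem* (Springer, Berlin, 1974).

[23] J. Schönheim, 'On coverings', *Pacific J. Math.* **14** (1964), 1405–1411.

[24] S. Simons, 'A flexible minimax theorem', *Acta Math. Hungar.* **63** (1994), 119–132.
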